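# Relay Sketches: The Price of Time Zones for Order-Independent Sketches in Sliding Windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Sliding sketch of Gou et al. clears the buckets of a sketch one after another, so that each bucket summarizes a different stretch of the stream. We determine the worst-case cost of these *time zones* for sketches whose buckets are order-independent and whose updates do not consult a clock. Such buckets include counters, bits and min/max registers. An answer is accepted if it is right for some multiset between the window and the window extended by a lag of $g$ items. Below, buckets have polylogarithmic size and all parameters are polynomially bounded.

First, every such sketch with $s$ buckets can be re-encoded in $\tilde O(s+\sqrt{sg})$ buckets, from which an exact, consistent state is recovered with high probability. Second, this square-root law is optimal up to logarithms on weighted streams. Third, even on unweighted streams, linear buckets with evenly staggered ages need $\tilde\Omega(\min\{(n^2g)^{1/3},n^2\})$ bits to decide connectivity of an $n$-vertex graph, when $g$ lies between $n\log^2 n$ and the window length. Synchronous buckets need only $\tilde O(n)$.

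**KEYWORDS:** data stream, sliding window, sketch, asynchrony, lower bound

## 1 INTRODUCTION

### 1.1 Background and Motivations

In the sliding window model [2], a query concerns the last $N$ items of a stream. Gou et al. [1] adapt a sketch to this model with a pointer that sweeps the array and ages one bucket at a time. The update rule is unchanged, and the array is never cleared or swapped as a whole. They apply the method to five sketches and expect it to suit every sketch with the same structure.

In those five sketches, each bucket is an estimate in its own right. Many other sketches rely on *cancellation*: a query combines many buckets so that almost all items vanish from the sum. The graph sketch of Ahn, Guha and McGregor [6] is a standard example. If an item has expired from one bucket but not from another, it no longer cancels.

This raises the question that we study. **Can every sketch be run with time zones, and at what cost?** The same question arises when a reader copies an array bucket by bucket while updates continue.

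### 1.2 Prior Art and Their Limitations

The analyses in [1] treat individual sketches, and use the fact that each bucket separately bounds the answer. Rinberg and Keidar [8] use monotonicity in a similar way to justify concurrent reads of the Count-Min sketch. These arguments do not cover cancellation. We know of no earlier general transformation for asynchronous buckets, and no lower bound that allows an arbitrary redesign of the buckets and the query rule.

### 1.3 Our Proposed Solution

We propose the **Relay sketch**. Each element is assigned a random target bucket, whose time zone defines that element's window. Small checksums link each bucket that contains the element to its target. At query time, the checksums reveal which items a bucket is missing, and we add them. All the buckets we use then describe the same multiset.

For the lower bounds, we treat the items that arrive between two resets as noise. We show that this noise separates a small array into short blocks, across which cancellation is of no use.

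### 1.4 Key Contributions

The following summary assumes order-independent buckets of polylogarithmic size and polynomially bounded parameters. The lower bounds assume evenly staggered ages and $n\log^2n\le g\le N$.

1. **A general framework (Theorem 1).** A sketch with $s$ buckets runs with lag $g$ in $\tilde O(s+\sqrt{sg})$ bits. The pointer may move at an uneven speed. The number of buckets changed per item grows by a polylogarithmic factor.
2. **Optimality (Theorem 2, Corollary 4).** There is a query that $n+1$ synchronous counters answer, but that needs $\tilde\Omega(\sqrt{ng})$ bits with time zones. This bound uses weighted items.
3. **Graph connectivity (Theorem 3, Corollary 4).** With linear buckets and unweighted items, connectivity needs $\tilde\Omega(\min\{(n^2g)^{1/3},n^2\})$ bits. For $g\ge n^4$, one counter per vertex pair is essentially optimal.

For intermediate $g$, our bounds for connectivity do not meet. The lower bounds also do not apply to structures that use a clock to switch between whole arrays. They measure the cost of doing without that synchronization.

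## 2 RELATED WORK

### 2.1 Frameworks for Sliding Windows

Exponential histograms [2], smooth and almost-smooth histograms [3, 4] and difference estimators [5] keep several instances of a summary. All buckets within one instance see the same items. Crouch, McGregor and Stubbs [7] maintain connectivity in a window in $\tilde O(n)$ space by storing recent edges. Their algorithm depends on the arrival order and lies outside our model.

### 2.2 Asynchrony and Proof Techniques

Multi-version coding [9, 10] studies servers that hold different versions of a value, and [10] exploits small differences between versions. Those servers encode the versions they receive, whereas a bucket only accumulates items. Assadi, Chakrabarty and Khanna [11] prove a nearly quadratic bound for finding a spanning forest with non-adaptive OR queries. Such queries have no cancellation to begin with.

We use several known ideas: checksums for set reconciliation [12], bit-fixing routes [13], Clarkson's iterated sampling [14], and the comparison of information with Hellinger distance [15]. Two clusters joined by one edge are a standard hard instance for connectivity.

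## 3 PROBLEM DEFINITION

### 3.1 Definitions of Streams and Sketches

**Definition 1 (Stream).** An *item* is an element $e$ of a universe $U$ with a weight in $\{1,\dots,W\}$. Elements may repeat. The stream is *unweighted* if $W=1$. The newest item has *age* 1. The vector $x[a]\in\mathbb N^U$ gives the total weight of each element among the $a$ newest items.

**Definition 2 (Sketch).** A *$b$-bit bucket* is a commutative monoid $(M,+,0)$ with $|M|\le2^b$, together with a map $\varphi:U\to M$. On input $x$ it holds $\sum_e x_e\varphi(e)$. It is *linear* if $M$ is a group. A *sketch* is an array of $m$ buckets, chosen by a random seed independent of the stream. Its size is $S=mb$. The seed is not charged.

This covers the buckets of the Bloom filter, the Count-Min sketch and the Count sketch. It excludes the CU sketch and HeavyKeeper, which depend on the order of the items.

### 3.2 Definitions of Time Zones

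**Definition 3 (Schedule).** At query time, bucket $i$ has an *age* $a_i$ and holds its value on $x[a_i]$. The ages are known, and do not depend on the seed or on the contents of the stream.

- The schedule is *cyclic with lag $g$* if all ages lie in $[N,N+g]$ and are nondecreasing around the array, starting from some bucket.
- It is *$h$-separated* if any two ages differ by at least $h$. Ages below $N$ are allowed here.

Put $T=\max\{N,a_1,\dots,a_m\}$. An answer is *acceptable* if it is right for some $x'$ with $x[N]\le x'\le x[T]$. A sketch *answers* a query if, for every stream, some fixed rule applied to the seed and the buckets gives an acceptable answer with probability at least $2/3$.

In [1], each bucket has $d$ fields, and a sweep takes $g=N/(d-1)$ items. Summing the fields gives a schedule that is cyclic with lag $g$ and $\lfloor g/m\rfloor$-separated. We call this the *scanning schedule*.

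The $dm$ sums of most recent fields are also $\lfloor g/m\rfloor$-separated. Every query strategy in [1] uses only these sums, and for linear buckets they determine all the fields. Finally, a reader of a live array sees nested prefixes instead of nested suffixes. Since buckets ignore order, that is the same model.

### 3.3 Definitions of Stream Processing Tasks

**Definition 4 (Curve query).** Here $U=\mathbb F_q^2$ for a prime $q$. The query gives a polynomial $p$ of degree less than $n$, and asks whether every point $(\alpha,\beta)$ present satisfies $\beta=p(\alpha)$.

**Definition 5 (Connectivity query).** Here $U$ is the set of pairs of $n$ vertices. The query asks whether the edges present form a connected graph.

Throughout, $n$ is large and $T\le n^c$ for a fixed positive integer $c$. The quantities $|U|,W,s,g$ are $n^{O(1)}$, and constants may depend on these exponents. Logarithms are binary, and a tilde hides powers of $\log n$.

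## 4 THE RELAY SKETCH

### 4.1 The Basic Idea

Let $\Phi$ be a sketch with $s$ buckets. Hash the elements into $t$ classes, and give each class its own contiguous copy of $\Phi$. The ages within one copy span about $g/t$ items, of which about $g/t^2$ belong to its class. When $t\approx\sqrt{g/s}$, there are about $s$ such items, and checksums can identify them.

A burst of items may overload the checksums near it. The construction below therefore replicates buckets and uses links of all lengths.

### 4.2 The Relay Sketch Model

Let $K=2^J$ be the least power of two that is at least $s$. Let $t$ be the least power of two with
$$t\ge\max\{4,\sqrt{8(J+1)g/K}\},$$
and let $R=\lceil C\log n\rceil$ for a large constant $C$.

Identify $U$ with a subset of a prime field of order $n^{O(1)}$, larger than $|U|$ and $gW$. The *checksum* of a vector $y$ is $(\sum_e y_ee^j)_{0\le j<2R}$. Any $2R$ Vandermonde columns are independent. So the checksum determines $y$ if $y$ has at most $R$ nonzero entries, all in $[0,gW]$.

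**Data Structure.** Each element $e$ has a uniform *class* in $\mathbb Z_t$ and a uniform *target* $\rho(e)\in\{K,\dots,2K-1\}$. The array has $R$ segments. Each segment consists of $t$ *groups* of $2K$ consecutive buckets, with positions $0,\dots,2K-1$. In each segment, classes are assigned to groups by a uniform cyclic shift. A group contains two kinds of fields.

- *Copies.* For uniform shifts $\sigma_1,\dots,\sigma_R$, position $(u+\sigma_r)\bmod K$ holds a copy of bucket $u$ of $\Phi$.
- *Links.* Each pair of positions $(i,i+2^j)$ with $0\le j\le J$ is a link. It has one checksum at each end.

All these choices are independent of each other and of the seed of $\Phi$.

The *route* of $e$ from a position $i<K$ is found by writing $\rho(e)-i$ in binary and adding its powers of two, smallest first. If the route uses the link $(i',i'+2^j)$, then
$$i\le i'<i+2^j\qquad\text{and}\qquad \rho(e)\equiv i'\pmod{2^j}.\tag{1}$$

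**Example 1.** If $K=4$ and $\rho(e)=6$, the route from position 1 is $1\to2\to6$.

**Update Operation.** An item with element $e$ updates the $R$ groups of its class. In each group, add it to every copy of every bucket $u$ with $\varphi_u(e)\ne0$. Also add it, once, to both ends of each link that lies on a route of $e$ from one of these copies.

**Scanning Operation.** This is unchanged from [1]. We only require a cyclic schedule with lag $g$.

**Query Operation.** Call a group *quiet* if its ages are nondecreasing and span at most $2g/t$. Within a quiet group, write $a_i$ for the age of position $i$. Call $i<K$ *calm* if
$$a_{\min\{i+2^{j+1},\,2K-1\}}-a_i\le t2^j\qquad(0\le j\le J).\tag{2}$$
For each class, take its first quiet group. For each bucket $u$ of $\Phi$, do the following.

1. Choose a calm position $i$ holding a copy of $u$.
2. For each link $(i',i'+2^j)$ with $i\le i'<i+2^j$, subtract its two checksums and decode the difference.
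3. If a decoded element $e$ has weight $y_e$ and its route from $i$ uses this link, add $y_e\varphi_u(e)$ to the value read from the copy.

Finally, add the results over all classes.

## 5 MATHEMATICAL ANALYSIS

### 5.1 Analysis of the Relay Sketch

**Theorem 1.** *Let $\Phi$ have $s$ buckets of $b$ bits. Its Relay sketch has $O((s+\sqrt{sg\log n})\log n)$ buckets of $O(b\log n+\log^3n)$ bits, and is linear if $\Phi$ is. An element mapped to $k$ buckets of $\Phi$ changes $O(k\log^3n)$ buckets.*

*For every stream and every cyclic schedule with lag $g$, there is a random vector $x'$, independent of the seed of $\Phi$, with $x[N]\le x'\le x[T]$. The query operation returns exactly $\Phi(x')$ with probability at least $1-1/n$.*

Consequently, any guarantee that $\Phi$ gives for each fixed input holds for $x'$, with additional error probability $1/n$.

**Proof.** There are $2KtR$ buckets. Each holds at most $R$ copies and $2(J+1)$ checksums. An element has at most $kR$ routes in each of $R$ groups, and a route has at most $J+1$ links. This gives the costs.

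*Quiet groups.* In a segment, at most one group straddles the start of the cyclic order. The spans of the other groups sum to at most $g$, so fewer than $t/2$ of them exceed $2g/t$. At least $t/4$ groups are therefore quiet. Every class has a quiet group, except with probability $t(3/4)^R$.

*Calm positions.* In a quiet group, the left side of (2), summed over $i$, is at most $2^{j+1}\cdot2g/t$. So for each $j$, at most $4g/t^2$ positions violate (2). In total at most $4(J+1)g/t^2\le K/2$ positions are not calm. Hence every bucket of $\Phi$ has a calm copy in every chosen group, except with probability $ts2^{-R}$.

*Links.* By (2), a link of length $2^j$ decoded in step 2 spans at most $t2^j$ items. By (1), an element enters this link only if it has the right class and the right target modulo $2^j$. This has probability $1/(t2^j)$, independently over elements. So the difference has more than $R$ nonzero entries with probability at most $1/R!$. There are $n^{O(1)}$ links. For large $C$, the three failure probabilities sum to at most $1/n$.

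*The result.* Define $x'_e=x[a_{\rho(e)}]_e$, using the chosen group of the class of $e$. If that class has no quiet group, put $x'_e=x[N]_e$. This vector lies between $x[N]$ and $x[T]$ and does not involve the seed of $\Phi$.

If $\varphi_u(e)\ne0$, then $e$ enters every link of its route from $i$. Its decoded weights along the route telescope to $x'_e-x[a_i]_e$. Step 3 therefore yields the value of bucket $u$ on the part of $x'$ in this class. The sum over classes is its value on $x'$. ∎

### 5.2 The Hard Streams

Let $\nu$ be uniform on $U$. For each task we draw a hidden parameter $p$ and define a distribution $\nu_p$.

- *Curves.* Here $p$ is a uniform polynomial of degree less than $n$, and $\nu_p$ is uniform on its graph.
- *Connectivity.* Here $p\in\{\pm1\}^n$ is uniform, and $\nu_p$ is uniform on the pairs $uv$ with $p_u=p_v$.

Call $(\nu_p)$ a *$(\Lambda,\theta)$-sampler* if every fixed $F\subseteq U$ with $\nu(F)\ge\theta$ satisfies
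$$\Pr_p[\nu(F)>4\nu_p(F)]\le2^{-\Lambda}.$$

**Lemma 1.** *For $q\ge n$, the curve family is an $(n-4,\,32n/q)$-sampler. For every $\Lambda\ge3$, the connectivity family is a $(\Lambda,\,16\Lambda^2/|U|)$-sampler.*

**Proof.** For curves, $X=q\nu_p(F)$ is a sum of $n$-wise independent indicators, with mean $\mu=q\nu(F)\ge32n$. For even $k\ge4$ and $k$-wise independent indicators, Bellare and Rompel [16] show that
$$\Pr[|X-\mu|\ge A]\le8\big((k\mu+k^2)/A^2\big)^{k/2}.$$
Take $A=\mu/2$ and the even $k\in\{n-1,n\}$. The bound is at most $2^{4-n}$.

For connectivity, let $X=\sum_{uv\in F}p_up_v$. This polynomial has degree two and $\mathbb EX^2=|F|$. Hypercontractivity [17, Theorem 9.23] gives
$$\Pr[|X|\ge\lambda\sqrt{|F|}]\le\exp(-\lambda/\mathrm e)\qquad(\lambda\ge2\mathrm e).$$
If $\nu(F)>4\nu_p(F)$, then fewer than a quarter of the pairs in $F$ have equal signs, so $|X|>|F|/2$. Take $\lambda=\sqrt{|F|}/2\ge2\Lambda$. ∎

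**Two experiments.** Draw $p$ and a uniform age $\tau^*\in\{1,\dots,N\}$. For every other age $\tau\le T$, independently draw an element $e_\tau\sim\nu_p$ and a uniform weight $w_\tau\in\{1,\dots,W\}$. The item of age $\tau^*$ has weight 1. Its element is drawn from $\nu_p$ in the *null* experiment and from $\nu$ in the *planted* experiment.

Call a sketch *blind* if, for every seed, the two distributions of the pair ($p$, array) are within total variation distance $1/10$.

**Lemma 2.** *A blind sketch does not answer curve queries with $q\ge n$. If $N\ge n\log^2n$, a blind sketch does not answer connectivity queries.*

**Proof.** For curves, query $p$. In the null experiment only "yes" is acceptable. In the planted experiment, with probability $1-1/q$, only "no" is acceptable. A correct sketch would distinguish the experiments with advantage $1/3-o(1)$.

For connectivity, with probability $1-o(1)$ both sides of $p$ have at least $n/3$ vertices. Fix such a $p$. In the null experiment only "disconnected" is acceptable. Conditioned on the planted edge lying within a side, the two experiments coincide.

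The planted edge crosses with probability at least $4/9$. By the connectivity threshold for random graphs, the other $N-1$ window edges connect each side with probability $1-o(1)$. In that case only "connected" is acceptable. The advantage would be at least $4/27-o(1)>1/10$. ∎

**Notation.** From now on, fix the seed and an $h$-separated schedule with $h\ge2$. Number the buckets by increasing age, and let $M$ be the product of their monoids. Thus $|M|\le2^S$.

For an interval $I$ of buckets, let $v_I(e)\in M$ equal $\varphi_i(e)$ in the coordinates $i\in I$ and zero elsewhere. Write $v_i=v_{[i,m]}$ and $v_{m+1}=0$.

Let $\iota(\tau)$ be the first bucket of age at least $\tau$, or $m+1$ if there is none. Each $i\in\{2,\dots,m\}$ equals $\iota(\tau)$ for at least $h-1\ge h/2$ ages $\tau\ne\tau^*$. Put
$$i_0=\iota(\tau^*),\qquad z_\tau=v_{\iota(\tau)}(e_\tau),\qquad Y=\sum_{\tau\ne\tau^*}w_\tau z_\tau .$$
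If the special element is $e$, the array holds $Y+v_{i_0}(e)$.

### 5.3 Optimality on Weighted Streams

Say that $u$ *depends on* a list $(y_j)$ in a commutative monoid if
$$u+\sum_{j\in A}y_j=\sum_{j\in B}y_j$$
for some index sets $A$ and $B$. Enlarging the list preserves dependence.

**Lemma 3.** *Consider a commutative monoid with at most $2^D$ elements, where $D\ge1$ is an integer.*

*(a) In any list, at most $D$ entries fail to depend on the other entries.*

*(b) For any list of $E\ge1$ entries, there is a list of at most $2D(\log E+1)$ of them, with repetition allowed, on which they all depend.*

**Proof.** (a) Suppose that two distinct sets $A,B$ of failing entries have equal sums, with $j\in A\setminus B$. Then $y_j$ depends on the other entries, a contradiction. So the failing entries have distinct subset sums, and there are at most $D$ of them.

(b) Sample $2D+1$ entries independently. By (a) and symmetry, the last fails to depend on the first $2D$ with probability less than $1/2$. So more than half of all entries depend on some $2D$ entries. Repeat on the remainder. ∎

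**Lemma 4.** *There is a constant $C$ with the following property. Let $W=n^{3c}$, $S\le N/2000$ and $L=\lceil2000S/h\rceil$. If $(\nu_p)$ is a $(CLb\log^2n,\,\theta)$-sampler and $(m/L+2)\theta\le1/100$, then the sketch is blind.*

**Proof.** We show that the special item can usually be imitated by a small change in the weights of the other items.

*Step 1: choosing blocks.* Call $(z_\tau)_{\tau\ne\tau^*}$ the *noise*. Given $\tau^*$, let $\beta_i$ be the probability that $v_i(e)$ does not depend on the noise. The probability is over $p$, the noise and a fresh $e\sim\nu_p$. Note that $\beta_{m+1}=0$.

For $\tau\ne\tau^*$, the number $\beta_{\iota(\tau)}$ is at most the probability that $z_\tau$ fails to depend on the rest of the noise. Apply Lemma 3(a) to the noise, and then to the list of all $T$ vectors in the null experiment. This gives
$$\sum_{i=2}^m\beta_i\le\frac{2S}{h},\qquad \mathbb E_{\tau^*}\beta_{i_0}\le\frac SN .$$

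Choose a residue class modulo $L$ that carries at most a $1/L$ share of the first sum. Cut $[i_0,m]$ at its members. We obtain $r\le m/L+2$ blocks $I_j=[i_j,i_{j+1})$, each of length at most $L$, with $i_r=m+1$ and
$$\mathbb E_{\tau^*}\sum_j\beta_{i_j}\le3/2000.\tag{3}$$
The blocks depend only on the seed and $\tau^*$.

*Step 2: passing from $\nu_p$ to $\nu$.* For a list $Q$ of elements, let $F_{j,Q}$ be the set of $e\in U$ such that $v_{I_j}(e)$ does not depend on $(v_{I_j}(e'))_{e'\in Q}$. There are $2^{O(Lb\log^2n)}$ pairs $(j,Q)$ with $|Q|\le2|I_j|b(\log|U|+1)$. For large $C$, with probability at least $0.99$ over $p$, all of them satisfy
$$\nu(F_{j,Q})\le4\nu_p(F_{j,Q})+\theta .$$

Call $e$ *good for block $j$* if both $v_{i_j}(e)$ and $v_{i_{j+1}}(e)$ depend on the noise. Lemma 3(b) gives a list $Q_j$ of good elements, within the above length bound, such that $F_{j,Q_j}$ contains no good element. Hence
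$$\mathbb E\,\nu_p(F_{j,Q_j})\le\beta_{i_j}+\beta_{i_{j+1}}.$$
By (3), the planted element lies in some $F_{j,Q_j}$ with probability at most $0.01+24/2000+r\theta\le0.032$.

*Step 3: absorbing the special item.* Let $Z=\sum_{\tau\ne\tau^*}z_\tau$. Call $u\in M$ *$k$-absorbed* if there are integers $|c_\tau|\le k$ with
$$u+kZ=\sum_\tau(k+c_\tau)z_\tau .$$
This property persists when $k$ increases. We use three rules.

1. A vector that depends on the noise is 1-absorbed. Take $c_\tau=\mathbf 1_B(\tau)-\mathbf 1_A(\tau)$.
2. The sum of a $k$-absorbed and a $k'$-absorbed vector is $(k+k')$-absorbed.
3. If $u+u'=u''$, where $u'$ and $u''$ are $k$-absorbed, then $u$ is $3k$-absorbed.

To prove rule 3, add $2kZ$ to both sides to get $u+\sum(2k+c'_\tau)z_\tau=\sum(2k+c''_\tau)z_\tau$. Then add $\sum(k-c'_\tau)z_\tau$. No subtraction in $M$ is needed.

We have $v_{I_j}(e)+v_{i_{j+1}}(e)=v_{i_j}(e)$. So $v_{I_j}(e)$ is 3-absorbed when $e$ is good for block $j$. It is therefore $9|Q_j|$-absorbed when $e\notin F_{j,Q_j}$. If $e$ avoids all these sets, then $v_{i_0}(e)=\sum_jv_{I_j}(e)$ is $k$-absorbed with $k=O(S\log n)$.

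*Step 4: using the weights.* Fix everything except the weights, and let $u$ be $k$-absorbed. Its coefficients do not depend on the weights. If all weights are at least $k$, then
$$Y+u=\sum_\tau(w_\tau+c_\tau)z_\tau .$$
Some weight is below $k$ with probability at most $Tk/W$. The shifted weight vector is within distance $Tk/W$ of the original. So $Y+u$ and $Y$ are within distance $2Tk/W=o(1)$.

Thus, jointly with $p$, the planted array is within $0.032+o(1)$ of $Y$. By rule 1, the null array is within $\mathbb E\beta_{i_0}+o(1)$ of $Y$. The sum is less than $1/10$. ∎

**Theorem 2.** *Let $W=n^{3c}$, and let $q$ be a prime in $(n^{5c},2n^{5c}]$. If all ages equal $N$, then $n+1$ counters modulo $q$ answer curve queries.*

*There is a constant $\varepsilon>0$ such that, for $h\ge2$ and $b\le\varepsilon n/\log^2n$, every sketch that answers curve queries under an $h$-separated schedule has size*
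$$S=\Omega\!\left(\min\left\{N,\ \frac{nh}{b\log^2n}\right\}\right).$$

**Proof.** Give each point $e=(\alpha_e,\beta_e)$ an independent uniform multiplier $\gamma_e\in\mathbb F_q$. Store $\sum_ex_e\gamma_e\beta_e$, and $\sum_ex_e\gamma_e\alpha_e^j$ for $0\le j<n$. From these, compute
$$\sum_ex_e\gamma_e\big(\beta_e-p(\alpha_e)\big).$$
This is zero if all points lie on the curve. Otherwise it is uniform, because every $x_e\le TW<q$.

For the lower bound, suppose that $S$ is at most a small constant times the stated minimum. Then $S\le N/2000$. Also $Lb\le2000Sb/h+b$, so $CLb\log^2n\le n-4$. With $\theta=32n/q$, we have $(m/L+2)\theta=o(1)$. By Lemmas 1 and 4 the sketch is blind, and Lemma 2 applies. ∎

### 5.4 Analysis of Graph Connectivity

**Theorem 3.** *Let $N\ge n\log^2n$ and $h\ge2$, and put*
$$B=\min\{N,\ n\sqrt{h/b},\ n^2/b\}.$$
*Suppose that a sketch answers connectivity queries under an $h$-separated schedule.*

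*(a) If its buckets are linear, then $S=\Omega(B/\log^2n)$, even for unweighted streams.*

*(b) For any buckets as in Definition 2, if $W=n^{3c}$ and $h\ge b$, then $S=\Omega(B/\log^4n)$.*

**Proof of (b).** Take $\Lambda=CLb\log^2n$ and $\theta=16\Lambda^2/|U|$. Since $h\ge b$, we have $Lb=O(S)$. Hence
$$(m/L+2)\theta=O\!\left(\frac{S\cdot Lb\log^4n}{n^2}\right)=O\!\left(\frac{(S^2b/h+Sb)\log^4n}{n^2}\right).$$
If $S$ is at most a small constant times $B/\log^4n$, Lemmas 1 and 4 make the sketch blind. This contradicts Lemma 2. ∎

Without large weights, each block may retain a weak signal of the planted edge. Part (a) controls the sum of these signals by using blocks of all lengths at once.

**Proof of (a).** Now $M$ is a group and $W=1$. Suppose that $S\le\varepsilon B/\log^2n$ for a small constant $\varepsilon$. In particular, $m\le n^2$. We show that the sketch is blind.

*Step 1: a distance given by characters.* Fix $p$ and $\tau^*$, and let $P$ be the distribution of $Y$. For $u\in M$, define
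$$\Delta(u)=\big\|\sqrt P-\sqrt{P(\cdot-u)}\big\|_2 .$$
This bounds the total variation distance between $Y$ and $Y+u$. By Plancherel's identity, the squared moduli of the Fourier coefficients of $\sqrt P$ form a probability distribution $\mu$ on the characters of $M$, and
$$\Delta(u)^2=\mathbb E_{\chi\sim\mu}|1-\chi(u)|^2.\tag{4}$$

*Step 2: an information budget.* Put
$$\delta_i=\mathbb E_{e,e'\sim\nu_p}\,\Delta\big(v_i(e)-v_i(e')\big)^2 .$$
For $\tau\ne\tau^*$, let $P_e$ be the distribution of $Y$ given $e_\tau=e$. Measuring information in nats, we have
$$\delta_{\iota(\tau)}\le\mathbb E\|\sqrt{P_e}-\sqrt{P_{e'}}\|_2^2\le2\,\mathbb E\|\sqrt{P_e}-\sqrt P\|_2^2\le2I(e_\tau;Y).$$
The first inequality holds because adding an independent copy of $z_\tau$ cannot increase Hellinger distance. The last holds because relative entropy dominates squared Hellinger distance.

The $e_\tau$ are independent given $p$, so their informations sum to at most $H(Y)\le S$. The same argument applied to the full null array bounds $\delta_{i_0}$. Thus, for every $p$,
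$$\sum_{i=2}^m\delta_i\le\frac{4S}{h},\qquad\mathbb E_{\tau^*}\delta_{i_0}\le\frac{2S}{N}.\tag{5}$$

*Step 3: exceptional edges.* For a character $\chi$, a reference edge $e'$ and an interval $I$, define
$$f_I(e)=\big|1-\chi\big(v_I(e)-v_I(e')\big)\big|\le2 .$$
These functions are subadditive over partitions of $I$. They also satisfy
$$f_{[i,j)}\le f_{[i,m]}+f_{[j,m]}.\tag{6}$$

Sort the edges by decreasing $f_I$, breaking ties in a fixed order. Put $\Lambda_I=|I|b+\lceil9\log n\rceil$. Let $X_I$ consist of the first $16\Lambda_I^2$ edges, or all edges if there are fewer. Then
$$\sqrt{\nu(X_I)}\le\eta|I|,\qquad\text{where }\eta=88\,b\log n/n.$$

For each $I$, there are at most $2^{|I|b}n^2$ functions $f_I$, and each ordering has at most $n^2$ prefixes. There are at most $n^4$ intervals. By Lemma 1, with probability at least $1-1/n$ over $p$, every prefix $F$ with at least $16\Lambda_I^2$ edges satisfies $\nu(F)\le4\nu_p(F)$. This holds simultaneously for all $I$, $\chi$ and $e'$.

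Fix such a $p$, and write $\|\cdot\|$ for the $L^2(\nu_p)$ norm. Each set $\{f_I^2>y\}$ is a prefix. It either lies inside $X_I$ or satisfies the inequality above. Integrating over $y$ gives
$$\mathbb E_{e\sim\nu}\big[f_I(e)^2\,\mathbf 1_{e\notin X_I}\big]\le4\|f_I\|^2.\tag{7}$$

*Step 4: summing over scales.* If $i_0=m+1$, no bucket sees the special item. Otherwise let $\kappa=\lceil\log m\rceil$, and choose $\sigma$ uniformly modulo $2^\kappa$. For $0\le k\le\kappa$, obtain the level-$k$ blocks by cutting $I_*=[i_0,m]$ at the indices congruent to $\sigma$ modulo $2^k$. With $I_*$ added as a root, these blocks form a tree whose leaves are single buckets. The parent $I^+$ of a level-$k$ block $I$ has length at most $2^{k+1}$.

Given $e$, descend from the root along all branches. Stop at $I$ when $e\notin X_I$ or $I$ is a leaf. The stopping blocks partition $I_*$, so
$$f_{I_*}(e)\le f_{I_*}(e)\mathbf 1_{e\notin X_{I_*}}+\sum_{I\text{ non-root}}f_I(e)\mathbf 1_{e\notin X_I}\mathbf 1_{e\in X_{I^+}}+2\sum_{I\text{ leaf}}\mathbf 1_{e\in X_I}.$$
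By Cauchy–Schwarz and (7),
$$\mathbb E_{e\sim\nu}f_{I_*}(e)\le2\|f_{I_*}\|+\sum_{k=0}^{\kappa}\ \sum_{I\text{ at level }k}2\|f_I\|\min\{1,2^{k+1}\eta\}+2m\eta^2 .$$

Apply (6), and average over $\chi\sim\mu$, $e'\sim\nu_p$ and $\sigma$. By (4) and Jensen's inequality, the average of $\|f_{[i,m]}\|$ is at most $\sqrt{\delta_i}$.

The endpoint $i_0$ contributes at most $2\sqrt{\delta_{i_0}}$ per level, and the endpoint $m+1$ contributes nothing. An index $i\in(i_0,m]$ is a level-$k$ boundary with probability $2^{-k}$, and then borders two blocks. It therefore contributes at most $8\eta\sqrt{\delta_i}$ per level. Hence
$$\mathbb Ef_{I_*}\le2(\kappa+2)\sqrt{\delta_{i_0}}+8(\kappa+1)\eta\sum_{i=2}^m\sqrt{\delta_i}+2m\eta^2 .$$

Now average over $\tau^*$. Using (5), Cauchy–Schwarz and $m=S/b$, we get
$$\mathbb Ef_{I_*}=O\!\left(\sqrt{\frac SN}\,\log n+\frac Sn\sqrt{\frac bh}\,\log^2n+\frac{Sb\log^2n}{n^2}\right)=O(\sqrt\varepsilon).$$

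*Step 5: conclusion.* Let $e\sim\nu$ and $e'\sim\nu_p$. By convexity and (4), the distance between the two arrays, given $p$, is at most
$$\mathbb E\,\Delta\big(v_{i_0}(e)-v_{i_0}(e')\big)\le\sqrt{\mathbb Ef_{I_*}^2}\le\sqrt{2\,\mathbb Ef_{I_*}}=O(\varepsilon^{1/4}).$$
The excluded values of $p$ add at most $1/n$. For small $\varepsilon$ the sketch is blind, contradicting Lemma 2. ∎

The same bounds hold for any task whose answer determines connectivity, such as finding a spanning forest or a cut sparsifier.

### 5.5 The Cost of the Scanning Operation

**Corollary 4.** *Consider the scanning schedule with $n\log^2n\le g\le N$ and buckets of polylogarithmic size.*

*(a) For the weighted curve queries of Theorem 2, the optimal size is $\tilde\Theta(\sqrt{ng})$. So Theorem 1 is optimal up to logarithmic factors in this range.*

*(b) For connectivity with linear buckets on unweighted streams, the optimal size lies between $\tilde\Omega(\min\{(n^2g)^{1/3},n^2\})$ and $\tilde O(\min\{\sqrt{ng},n^2\})$.*

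**Proof.** If $m>g/2$, both lower bounds follow from $g\ge n$. Otherwise $h=\lfloor g/m\rfloor\ge2$ and $h/b\ge g/(2S)$. Substitute this into Theorems 2 and 3(a), use $N\ge g$, and solve for $S$.

For the upper bounds, apply Theorem 1 to the curve sketch and to the sketch of [6]. The latter is linear, consists of $\tilde O(n)$ counters of $O(\log n)$ bits, and decides connectivity of a fixed graph with polynomially bounded multiplicities with probability $0.99$. Alternatively, one counter per vertex pair directly gives a vector between $x[N]$ and $x[T]$. ∎

## 6 CONCLUSION

Time zones can be used with every sketch made of order-independent buckets, once the sketch is re-encoded. With polylogarithmic buckets, a sketch of size $s$ then takes $\tilde O(s+\sqrt{sg})$ bits, and on weighted streams this bound cannot be improved in general. For graph connectivity, a lag of $n^4$ removes essentially all the compression that linear sketching offers, even on unweighted streams.

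Two questions remain open. For unweighted streams, we have not shown that the square-root law is optimal. For connectivity at intermediate lags, there is a gap between $(n^2g)^{1/3}$ and $\sqrt{ng}$.
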